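# THE EXACT RADIUS OF CONVERGENCE OF THE SCALAR SECANT METHOD UNDER A CENTERED CONDITION ON DIVIDED DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact radius of convergence of the secant method for real equations satisfying $|[x^*,y;F]-F'(y)|\le \omega(|y-x^*|)\,|F'(x^*)|$ on a prescribed interval about a simple zero $x^*$. Here $\omega$ is positive, continuous, nondecreasing and satisfies Dini's condition; every Hölder modulus is allowed. One explicit function is the worst case, and at the critical radius its secant sequence tends to a four-cycle. The radius always exceeds the optimal radius of Newton's method for the same class. If $F'/F'(x^*)$ has Lipschitz constant $L$ for $|x-x^*|<2/L$, the exact radius is $0.7764\ldots/L$, whereas the classical estimate is $2/(3L)$.

*Mathematics Subject Classification.* 65H05, 65J15, 39A30.

*Key words and phrases.* Secant method, radius of convergence, divided difference, Hölder continuity, majorant function, periodic orbit.

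## 1. Introduction

Let $F$ be a differentiable real function on an interval, and let $x^*$ be a simple solution of

$$F(x)=0. \tag{1}$$

We ask how far from $x^*$ one may start the secant method

$$x_{n+1}=x_n-[x_{n-1},x_n;F]^{-1}F(x_n)\qquad(n\ge0), \tag{2}$$

where

$$[x,y;F]=\frac{F(x)-F(y)}{x-y}\quad(x\ne y),\qquad [x,x;F]=F'(x). \tag{3}$$

If an iterate equals $x^*$, we stop and count this as convergence.

Ren and Wu [8] studied method (2) in Banach spaces under the condition

$$\|F'(x^*)^{-1}([x,y;F]-F'(z))\|\le\ell(\|x-z\|^p+\|y-z\|^p),\qquad 0<p\le1. \tag{4}$$

Argyros [1] gave the case $z=x^*$ its own constant $\ell_0\le\ell$,

$$\|F'(x^*)^{-1}([x,y;F]-F'(x^*))\|\le\ell_0(\|x-x^*\|^p+\|y-x^*\|^p), \tag{5}$$

and obtained the radius

$$r_A=\Big\{\frac{1+p}{2[\ell_0(1+p)+2^p\ell]}\Big\}^{1/p}. \tag{6}$$

Further estimates appear in [2] and [6]. For $p=1$ and $\ell_0=\ell$, formula (6) gives $1/(4\ell)$. On the real line, the classical error formula improves this to $1/(3\ell)$, and we know of no larger published value for that class.

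The number $1/(3\ell)$ is also the optimal radius of Newton's method [9]. Optimal Newton radii are known under Hölder-type and majorant conditions as well [3], [7], [10]. There, an odd function built from the majorant has a two-cycle on the boundary of the largest invariant ball. The secant method behaves differently: its iterates can leave the starting interval and still be forced to converge.

Instead of putting $z=x^*$ in (4), we put $x=x^*$ and $z=y$, and we allow a general modulus:

$$|F'(x^*)^{-1}([x^*,y;F]-F'(y))|\le\omega(|y-x^*|). \tag{7}$$

Thus (4) implies (7) with $\omega(t)=\ell t^p$. For real equations, and for the moduli specified in Section 2, we obtain:

(a) the exact radius of convergence under (7), and a scalar recurrence that computes it to any accuracy;

(b) a strict inequality between this radius and the optimal radius of Newton's method;

(c) the exact radius $0.3882\ldots/\ell$ under (4) with $p=1$.

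For $p<1$, or when (5) is imposed with $\ell_0<\ell$, we do not determine the exact radius under (4) and (5).

The sequence that limits the radius tends to a four-cycle whose proportions involve the golden ratio. Such cycles are known from the work of Garijo and Jarque [5] on polynomials, and Gardini, Garijo and Jarque [4] found them on boundaries of immediate basins. The idea of testing an odd majorant comes from the theory of Newton's method cited above. Our main task is to prove that this one function controls the whole class.

## 2. Local convergence analysis of secant method (2)

Write $U(x^*,r)=(x^*-r,x^*+r)$. Throughout, $\omega:(0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and $\int_0^1\omega(s)\,ds/s<\infty$. Define

$$M(t)=1-\int_0^t\frac{\omega(s)}s\,ds,\qquad h(t)=tM(t),\qquad H(x)=xM(|x|), \tag{8}$$

and let $T$ be the positive zero of $M$. Then $M(e^s)$ is concave in $s$. Since $h'=M-\omega$, the function $h$ is strictly concave.

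We call $F$ *admissible* if it is differentiable on $U(x^*,T)$, $F(x^*)=0\ne F'(x^*)$, and (7) holds on that interval. The function $H$ is admissible with $x^*=0$.

For $a,b\in(0,T)$, write the chord of $h$ at $a,b$ (the tangent if $a=b$) as $t\mapsto K(a,b)+S(a,b)t$. Then

$$K(a,b)=\frac{M(b)-M(a)}{1/b-1/a}>0,\qquad K(b,b)=b\,\omega(b),\qquad S(a,b)=M(b)-\frac{K(a,b)}b. \tag{9}$$

Put

$$C(a,b)=\frac{K(a,b)}{S(a,b)},\qquad E(b,c)=\frac{bc\,(M(b)-M(c))}{h(b)+h(c)}. \tag{10}$$

For $F=H$, the iterate following the pair $(a,b)$ is $-C(a,b)$, and the iterate following $(b,-c)$ is $-E(b,c)$.

Let $g=(\sqrt5-1)/2$. Since $\omega/M$ is strictly increasing on $(0,T)$, the quotient $M(t)/M(g^3t)$ decreases strictly from $1$ to $0$. We may therefore define $\alpha,\beta\in(0,T)$ by

$$M(\alpha)=g^2M(g^3\alpha),\qquad\beta=g^3\alpha. \tag{11}$$

By *the test* we mean the recurrence

$$a_{k+1}=C(a_k,b_k),\qquad b_{k+1}=E(b_k,a_{k+1}), \tag{12}$$

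with the following stopping rule at each stage $k\ge0$:

- It *succeeds* if $a_k<\alpha$ and $b_k<\beta$.
- Otherwise, it *fails* if $a_k>\alpha$ and $b_k>\beta$, or if $K(a_k,b_k)\ge T\,S(a_k,b_k)$.

We shall see that $b_k>0$ at every stage without success, so the rule makes sense.

**Theorem 1.** *For each $\omega$ as above there is a number $R\in(0,T)$ with the following properties.*

(i) *If $F$ is admissible and $x_{-1},x_0\in U(x^*,R)$, then sequence (2) is well defined, remains in $U(x^*,T)$, and converges to $x^*$.*

(ii) *For $F=H$ and $x_{-1}=x_0=R$, sequence (2) is well defined and tends to the four-cycle $\alpha,\beta,-\alpha,-\beta$. Every interval $U(0,r)$ with $r>R$ contains two distinct starting points with the same behavior.*

(iii) *The test started at $a_0=b_0=r\in(0,T)$ succeeds if $r<R$, fails if $r>R$, and never stops if $r=R$.*

(iv) *Let $r_N$ be the solution of $M(t)=2\omega(t)$. Then $r_N$ is the exact radius of convergence of Newton's method for admissible functions, and $R>r_N$.*

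*Proof.* We may assume $x^*=0$ and $F'(0)=1$.

**Step 1. Properties of the majorant.** By strict concavity of $h$, the function $K$ is strictly increasing and $S$ is strictly decreasing in each variable. Hence $C$ is strictly increasing where $S>0$.

For $b<a$ we have
$$K(a,b)=\sqrt{ab}\;\frac{u}{\sinh u}\;\bar\omega,\qquad u=\tfrac12\log\frac ab,$$
where $\bar\omega$ is the mean of $\omega(e^s)$ over $[\log b,\log a]$. Both $u/\sinh u$ and $\bar\omega$ are nondecreasing in $b$. Therefore

$$K(a,v)\le K(a,b)\sqrt{v/b}\qquad(0<v\le b\le a). \tag{13}$$

For $b<a$ and $\lambda=M(a)/M(b)$, we have $S(a,b)>0$ exactly when $\lambda>b/a$, and

$$\frac b{C(a,b)}=\frac{\lambda-b/a}{1-\lambda},\qquad\frac b{E(b,a)}=\frac{\lambda+b/a}{1-\lambda}. \tag{14}$$

Thus $E(b,c)$, which is nonpositive for $c\le b$, increases strictly from $0$ to $T$ as $c$ runs through $[b,T]$. Also, $b/E(b,\alpha)$ is strictly increasing for $0<b<\alpha$.

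The identities $1-g^2=g^2+g^3=g$ and $g^2-g^3=g^4$ give $C(\alpha,\beta)=\alpha$ and $E(\beta,\alpha)=\beta$. So $H$ has the four-cycle in (ii). The same identities give

$$S(t,g^3t)>0,\qquad C(t,g^3t)<t,\qquad E(g^3t,t)<g^3t\qquad(0<t<\alpha). \tag{15}$$

With $\Lambda=\log g^{-3}=1.4436\ldots$, we have
$$\Lambda\,\omega(\beta)\le M(\beta)-M(\alpha)=gM(\beta)=M(\alpha)/g\le\Lambda\,\omega(\alpha).$$
Since $2g<\Lambda<1/g$, it follows that

$$h'(\alpha)<0,\qquad h'(\beta)>M(\beta)/2. \tag{16}$$

In particular, if $b\le a$ and $S(a,b)>0$, then $h$ increases on $[0,b]$ and $b<\alpha$.

The line through $(-\alpha,-h(\alpha))$ and $(\beta,h(\beta))$ vanishes at $-\beta$, so its slope is $M(\beta)/2$. By (16) and concavity, the point $(b,h(b))$ lies on or below this line when $b\le\beta$. Hence

$$E(b,\alpha)\le\beta\qquad(0<b\le\beta). \tag{17}$$

**Step 2. Comparison with the majorant.** Let $F$ be admissible, and put $m(x)=F(x)/x$, $m(0)=1$. Condition (7) says that $|xm'(x)|\le\omega(|x|)$. Integration gives

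$$|m(x)-m(y)|\le\big|M(|x|)-M(|y|)\big|\quad(xy\ge0),\qquad M(|x|)\le m(x)\le2. \tag{18}$$

Suppose two consecutive iterates are $y>0$ and $-z<0$, in either order. The next iterate lies between them and equals

$$\frac{yz\,(m(-z)-m(y))}{y\,m(y)+z\,m(-z)}. \tag{19}$$

If it is positive, it is at most $(1-M(y)/2)y$. If it is negative, its modulus is at most $(1-M(z)/2)z$. So the iterates decrease geometrically in modulus, on each side of $0$, as long as their signs alternate.

Let $Q(a,b)$ be the set of pairs $(u,v)$ with $uv>0$, $|u|\le a$ and $|v|\le b$. Fix $0<b\le a<T$ with $K(a,b)<T\,S(a,b)$. Abbreviate $K=K(a,b)$, $C=C(a,b)$ and $\theta=1-M(b)/2\in(\frac12,1)$, and set

$$\Delta(a,b)=\begin{cases}\max\{E(b,C),\,C/9\}&\text{if }M(C)\le\frac23M(b),\\[2pt] \max\{b,C\}/5&\text{otherwise.}\end{cases} \tag{20}$$

*Claim. Let $(x_{n-1},x_n)\in Q(a,b)$.*

(A) *If $x_{n+1}$ and $x_{n+2}$ both have the sign opposite to that of $x_n$, then $(x_{n+1},x_{n+2})\in Q(C,\Delta(a,b))$.*

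(B) *Otherwise, either the sequence converges to $0$, or a later pair of consecutive iterates lies in $Q(|x_n|,\theta|x_n|)$.*

*The iterates after $x_n$ that occur in either alternative are well defined and have modulus at most $\max\{b,C\}$.*

Replacing $F(x)$ by $-F(-x)$ if necessary, assume that $u=x_{n-1}$ and $v=x_n$ are positive. Write the chord of $F$ at $u,v$ as $t\mapsto k+st$. Formulas (9) hold for it with $m$ in place of $M$, and with $k=-v^2m'(v)$ if $u=v$. By (18) and (13),

$$|k|\le K(u,v)\le K\sqrt{v/b},\qquad s=m(v)-k/v\ge S(u,v)\ge S(a,b)>0. \tag{21}$$

Thus $x_{n+1}=-k/s$ is defined. If $k=0$, we have reached the solution. If $k<0$, then $|k|\le K(u,v)<vM(v)$, and
$$1/x_{n+1}=m(v)/|k|+1/v>2/v.$$
So (B) holds in both cases.

Now let $k>0$. Then $x_{n+1}=-c$ with $0<c\le C$.

Suppose first that $e=x_{n+2}>0$. By (19), $m(-c)>m(v)$ and $e\le\theta v$. If $x_{n+3}\ge0$, then $x_{n+3}\le\theta e$, and (B) holds. If $x_{n+3}<0$, then (18) and (19) give
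$$|x_{n+3}|\le e\,\frac{m(e)-m(-c)}{m(-c)}\le e\,\frac{M(e)-M(v)}{M(v)}\le\frac{h(e)}{M(v)}\le v,$$
because $h$ increases on $[0,b]$. Both $x_{n+2}$ and $x_{n+3}$ now lie in $[-v,v]$, and the observation following (19) gives (B). The case $x_{n+2}=0$ is trivial.

It remains to treat $x_{n+2}=-d<0$. We have $F(v)=k(v+c)/c$. Computing the zero of the chord at $v,-c$ and using (18) and (21), we find

$$\frac c{c-d}=\frac c{v+c}+\frac k{c\,m(-c)}\le\psi(v),\qquad\text{where }\ \psi(t)=\frac c{t+c}+\frac{K\sqrt{t/b}}{h(c)}. \tag{22}$$

If $\psi(v)\le9/8$, then $d\le c/9\le\Delta(a,b)$. Assume therefore that $\psi(v)>9/8$. With $\eta=t/(t+c)$,
$$t\psi'(t)=\tfrac12\psi(t)-(1-\eta)(\eta+\tfrac12)\ge\tfrac12\big(\psi(t)-\tfrac98\big).$$
Hence $\psi(b)\ge\psi(v)$. It follows that $d\le d'$, where $d'\in(0,c)$ is defined by $c/(c-d')=\psi(b)$.

Put
$$\xi=\frac{1/b+1/c}{1/b+1/C}\ge1,\qquad\mu=\frac{M(c)}{M(b)},\qquad\nu=1-\frac{M(C)}{M(b)},\qquad\nu'=\max\{\nu,\tfrac13\}.$$
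By (9), $K(1/b+1/C)=M(b)$. The identity in (22) then shows that $-d'$ is the zero of the line through $(-c,-h(c))$ and $(b,\xi h(b))$. Consequently $\xi>\mu$ and

$$\frac1{d'}+\frac1b=\frac{\xi^2}{\xi-\mu}\Big(\frac1b+\frac1C\Big). \tag{23}$$

We assert that

$$\xi-\mu\le\nu'\xi^2. \tag{24}$$

If $c\le b$, then $\xi-\mu\le\xi-1\le\xi^2/4$. If $b<c\le C$, write $c=b^{1-\tau}C^\tau$ with $0<\tau\le1$. Concavity of $M(e^s)$ gives $1-\mu\le\tau\nu$, and convexity of $e^{-s}$ gives $\xi-1\le1-\tau$. Therefore
$$\xi^2\ge1+2(\xi-1)\ge\tau+3(\xi-1).$$
Multiplying by $\nu'$ gives $\nu'\xi^2\ge(1-\mu)+(\xi-1)$, which is (24).

If $\nu\ge1/3$, then (23), (24) and (14) yield
$$\frac1{d'}+\frac1b\ge\frac1\nu\Big(\frac1b+\frac1C\Big)=\frac1{E(b,C)}+\frac1b.$$
If $\nu<1/3$, they yield $1/d'\ge2/b+3/C\ge5/\max\{b,C\}$. In both cases $d\le\Delta(a,b)$, and the Claim is proved.

**Step 3. Sets of convergent pairs.** Call $Q(a,b)$ *good* if, for every admissible $F$, every sequence (2) starting in $Q(a,b)$ is well defined, remains in $(-T,T)$, and tends to $0$.

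*The set $Q(a,b)$ is good whenever $a<\alpha$ and $b<\beta$.* It suffices to consider $Q(t,g^3t)$ with $t<\alpha$. By the Claim and (15), a sequence starting there stays in $[-t,t]$ and either converges or reaches $Q(t',g^3t')$, where
$$t'=\max\Big\{\big(1-\tfrac12M(g^3t)\big)t,\ \ C(t,g^3t),\ \ g^{-3}E(g^3t,t),\ \ g^{-3}t/5\Big\}<t.$$
The map $t\mapsto t'$ is continuous on $(0,\alpha)$, so its iterates tend to $0$. This proves the assertion.

*In the setting of the Claim, $Q(a,b)$ is good whenever $Q(C,\Delta(a,b))$ is good.* Indeed, alternative (A) leads into a good set. Alternative (B) gives convergence, or returns the sequence to $Q(a,b)$ with the newer iterate reduced by the factor $\theta$. After enough such returns, both entries of the pair have modulus less than $\beta$, and the previous assertion applies.

**Step 4. Analysis of the test.** We first show that, in the setting of the Claim,

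$$b\ge\alpha/9\ \text{ and }\ C\ge\alpha\quad\Longrightarrow\quad M(C)\le\tfrac23M(b)\ \text{ and }\ E(b,C)\ge C/9. \tag{25}$$

Put $z=C/b$. Then $\omega(b)\le K/b=M(b)z/(1+z)$. For $z_0=0.743$ we have $\log\frac1{g^3z_0}=1.740\ldots<1+z_0$. Hence
$$\log\frac1{g^3z}\le1+z_0+\log\frac{z_0}z\le z_0\,\frac{1+z}z.$$
Since $C\ge\alpha$ and $M(e^s)$ is concave,
$$M(C)\le g^2M(g^3C)\le g^2\Big(M(b)+\omega(b)\log\frac1{g^3z}\Big)\le1.743\,g^2M(b)<\tfrac23M(b).$$

Next, with $\nu$ as in Step 2,
$$\frac C{E(b,C)}=\frac{1+h(C)/h(b)}\nu,$$
and $h(C)\le h(\alpha)=h(\beta)/g$ by (16). If $b\ge\beta$, then $h(b)\ge h(\beta)$, so the quotient is at most $3(1+1/g)<9$. If $\alpha/9\le b<\beta$, then $h(b)\ge h(\beta)/(9g^3)$ and $\nu\ge g$, so it is at most $(1+9g^2)/g<9$. This proves (25).

Now start the test at $(a_0,b_0)=(\kappa s,s)$, where $1\le\kappa<g^{-3}$ and $0<s<T/\kappa$. At every stage without success we have $\alpha/9\le b_k\le a_k$. Indeed, such a stage has $b_k\ge\beta$ if $k=0$ or $a_k<\alpha$, and (25) covers the remaining case by induction.

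Suppose the test continues beyond stage $k$. If $a_{k+1}\ge\alpha$, then $\Delta(a_k,b_k)=b_{k+1}$ by (25). If $a_{k+1}<\alpha$, then $\Delta(a_k,b_k)\le\max\{b_{k+1},\alpha/5\}$, because $b_k<\alpha$. Since $\alpha/5<\beta$, we conclude that

$$\Delta(a_k,b_k)<\beta\ \text{ if stage }k+1\text{ succeeds},\qquad\Delta(a_k,b_k)\le b_{k+1}\ \text{ otherwise}. \tag{26}$$

By Step 3 and backward induction, *if the test succeeds, then $Q(a_0,b_0)$ and all the sets $Q(a_k,b_k)$ preceding the successful stage are good.*

*If the test never stops, then $(a_k,b_k)\to(\alpha,\beta)$.* There are two cases.

Suppose that $b_k\le\beta$ for some $k$. Then $a_{k+1}\ge\alpha$, since otherwise (17) would give success at stage $k+1$. Also $b_{k+1}\le\beta$: this follows from (17) if $a_{k+1}=\alpha$, and from the absence of failure if $a_{k+1}>\alpha$. Thus, from this stage on,
$$b_k\le E(b_k,\alpha)\le b_{k+1}\le\beta.$$

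In the other case $b_k>\beta$ for all $k$. Then $a_k\le\alpha$ for all $k$, and
$$\beta<b_{k+1}\le E(b_k,\alpha)<b_k.$$

In either case $b_k$ converges to a solution of $E(b,\alpha)=b$ in $(0,\alpha)$, and the only such solution is $\beta$. Every limit point $c$ of $(a_k)$ then satisfies $E(\beta,c)=\beta$, so $c=\alpha$.

When the test never stops, the secant sequence of $H$ starting at $(a_0,b_0)$ is
$$x_{2k-1}=(-1)^ka_k,\qquad x_{2k}=(-1)^kb_k.$$
It therefore tends to the four-cycle, and $Q(a_0,b_0)$ is not good.

**Step 5. The threshold.** Fix $\kappa$. We show that the values of $s$ giving success, and those giving failure, form open sets.

A good set cannot contain the periodic pair $(\alpha,\beta)$. So a successful run avoids the closed quadrant $\{a\ge\alpha,\ b\ge\beta\}$. By continuity, nearby runs also succeed.

A run that enters the closed quadrant $\{a\le\alpha,\ b\le\beta\}$ never fails. Indeed, it either stays at $(\alpha,\beta)$ or succeeds by the next stage, by (17) and the strict monotonicity of $C$ and $E$. A failing run therefore avoids this quadrant, and so do nearby runs up to the same stage. Failure through strict inequalities persists under small changes of $s$. If failure occurs through $K=TS$, a nearby run that has not yet failed has both $a_{k+1}$ and $b_{k+1}$ close to $T$, and it fails at the next stage.

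The test succeeds for $s<\beta$ and fails for $s$ near $T/\kappa$. Let $s_\kappa$ be the infimum of the values for which it does not succeed. By openness, the test never stops at $s=s_\kappa$. Define $R=s_1$.

For $r<R$, the set $Q(r,r)$ is good. A sequence starting with opposite signs in $[-r,r]$ either converges or reaches $Q(r,r)$, by (19). This proves (i).

Step 4 gives the first assertion of (ii). For $\kappa>1$ close to $1$, the set $Q(\kappa R,R)$ contains $(R,R)$ and is not good. Hence $s_\kappa\le R$, and the starting pair $(\kappa s_\kappa,s_\kappa)$ proves the second assertion.

To prove (iii), let $r>R$. The test cannot succeed at $r$, since $Q(r,r)$ is not good. Suppose that it never stops. Denote its stages by $(a_k',b_k')$, and those of the run from $R$ by $(a_k,b_k)$. Monotonicity of $C$, part (A) of the Claim applied to $H$, and (26) show inductively that
$$a_k<a_k',\qquad b_k\le b_k'.$$
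Since $C=h(b)/S-b$, inequality (16) gives, at the point $(\alpha,\beta)$,
$$\frac{\partial C}{\partial a}=\frac{h(\beta)}{S^2}\cdot\frac{S-h'(\alpha)}{\alpha-\beta}>\frac{\alpha+\beta}{\alpha-\beta}>1.$$
Both runs tend to $(\alpha,\beta)$. Hence $a'_{k+1}-a_{k+1}\ge a_k'-a_k>0$ for all large $k$, which is a contradiction. This proves (iii).

Finally, Newton's method sends $y$ to $y^2m'(y)/(m(y)+ym'(y))$. For $0<t=|y|<r_N$, the modulus of this number is at most $t\,\omega(t)/(M(t)-\omega(t))$, and the factor multiplying $t$ is increasing and less than $1$. For $F=H$, the points $\pm r_N$ form a two-cycle. So $r_N$ is the exact Newton radius.

Since $h'(r_N)>0$, we have $r_N<\alpha$. The test started at $r_N$ either succeeds at once or gives $(a_1,b_1)=(r_N,0)$ and succeeds then. By (iii), $r_N<R$. □

**Corollary 2.** *Consider the differentiable real functions on $U(x^*,2/L)$ that have a simple zero at $x^*$ and satisfy*
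$$|F'(x)-F'(y)|\le L\,|F'(x^*)|\,|x-y|$$
*there. Equivalently, (4) holds there with $p=1$ and $\ell=L/2$. The exact radius of convergence of method (2) for this class is $\rho/L$, where*
$$0.77640<\rho<0.77642.$$

*Proof.* The two conditions are equivalent: put $x=y$ in (4) for one direction, and integrate $F'$ over $[x,y]$ for the other. These functions are admissible for $\omega(t)=\ell t$, with $T=1/\ell$, and $H(x)=x-\ell x|x|$ belongs to the class. So the exact radius is $R$.

By scaling we may take $\ell=1$. Then
$$C(a,b)=\frac{ab}{1-a-b},\qquad E(b,c)=\frac{bc(c-b)}{b(1-b)+c(1-c)},$$
$$\alpha=\frac{3+2\sqrt5}{11}=0.679285\ldots,\qquad\beta=0.160357\ldots.$$
The test uses only rational arithmetic. Rounded to five decimals, it gives:

| $r$ | $(a_1,b_1)$ | $(a_2,b_2)$ | $(a_3,b_3)$ | outcome |
|---|---|---|---|---|
| 0.38820 | (0.67397, 0.16352) | (0.67814, 0.16073) | (0.67643, 0.15848) | success |
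| 0.38821 | (0.67406, 0.16361) | (0.67936, 0.16163) | | failure |

By Theorem 1(iii), $0.38820<\ell R<0.38821$. □

**Remark 3.** (a) For $r_N<r\le R$, the first iterate of $H$ from $(r,r)$ has modulus greater than $r$. No argument that keeps the iterates inside the starting interval can therefore give a radius beyond $r_N$ for all admissible functions.

(b) With $x^*=0$ and $F'(0)=1$, the majorant conditions of [3], [7] and [10] take the form
$$|F'(y)-F'(\tau y)|\le h'(\tau|y|)-h'(|y|)\qquad(0\le\tau\le1).$$
Integration in $\tau$ gives (7) with $\omega(t)=h(t)/t-h'(t)$, and $H$ satisfies the majorant condition with equality. Thus, on the real line, $R$ is also the exact secant radius under such a condition, provided that it holds on $U(0,T)$ and this $\omega$ meets our standing assumptions. All power majorants $h(t)=t-ct^{1+p}$ with $c,p>0$ qualify.

(c) For $\omega(t)=\ell t^p$ with $p<1$, the function $H$ does not satisfy (4) with the same $\ell$. In that case $R$ is exact under (7), but is only a lower bound for the exact radius under (4). When $p$ or $\ell_0/\ell$ is small, this lower bound can be smaller than (6).

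(d) Corollary 2 does not extend to Banach spaces under (4). Take $F(x)=x$ on $\mathbb R^3$ with the $\ell^1$ norm, and let $r=1/(4\ell)$. With indices modulo $3$, put
$$[re_j,re_{j+1};F]=I+\tfrac12\,e_{j+2}\,(e_j+e_{j+1}-e_{j+2})^{\mathsf T},$$
and put $[x,y;F]=I$ for all other pairs. These operators send $x-y$ to $F(x)-F(y)$, so they are divided differences. They satisfy (4) with $p=1$, because the added term has norm $\frac12=\ell\,\|re_j-re_{j+1}\|$. Method (2) cycles through $re_1,re_2,re_3$. So the radius $1/(4\ell)$ of [8] is optimal in that generality.

We close with the equation used as a numerical example in [1].

**Example 4.** Let $F(x)=e^x-1$ and $x^*=0$. On $(-1,1)$, conditions (4) and (5) hold with $p=1$, $\ell=e/2$ and $\ell_0=(e-1)/2$. Formula (6) gives $r_A=1/(2e-1)=0.225\ldots$, while Corollary 2 gives $0.285\ldots$.

The power series of $F'(y)-F(y)/y$ has positive coefficients. Hence (7) holds on the whole line with
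$$\omega(t)=e^t-\frac{e^t-1}t,\qquad h(t)=2t+1-e^t.$$
Here $r_N=1/2$, $\alpha=0.94\ldots$ and $\beta=0.22\ldots$. From $r=0.55$ the test gives $(a_1,b_1)=(0.82\ldots,\,0.13\ldots)$ and succeeds. From $r=0.57$ it gives $(1.03\ldots,\,0.38\ldots)$ and fails. Thus
$$0.55<R<0.57,$$
and Theorem 1 guarantees convergence from all starting points in $[-0.55,\,0.55]$.
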